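# How Long Until Diversity Helps? Rare Types in Bayesian Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian Exploration, a recommendation system learns from self-interested users, whom it can influence only through what it tells them. Immorlica, Mao, Slivkins and Wu showed that new user types can make more actions explorable, however rare these types are. We ask how long this takes when the newcomers form an $\varepsilon$ fraction of the population.

For private types, we prove that in every instance the attainable reward is a staircase in the time horizon. Its steps occur only at four scales: $1$, $\log(1/\varepsilon)$, $1/\varepsilon$ and $1/\varepsilon^2$. We determine the height of each step and show that all four scales occur. The last one requires at least two types of newcomer. These results use an arbitrarily small slack in the incentive constraints, as prior work does, and need no slack in the absence of ties.

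For public or reported types, the optimal regret is $\Theta(\log(1/\varepsilon))$ whenever the newcomers help. The previous bound was $O(1/\varepsilon)$. In these models the benefit comes before any newcomer is likely to have arrived.

## 1 Introduction

A recommendation platform learns about products from the users who try them. Each user wants the product that looks best now, so the platform has to persuade users to try anything else. Sometimes it cannot, and a good product goes untried forever. Users with different tastes can break this deadlock, because their feedback may be the evidence that persuades everyone else.

Immorlica, Mao, Slivkins and Wu [1] made this precise. In their model a principal faces a stream of agents with random types. She sees each type before recommending (*public types*), afterwards (*reported types*), or never (*private types*). In the first two cases, the set of explorable actions depends only on the support of the type distribution. A type with probability $10^{-9}$ therefore unlocks as much as a type with probability $1/2$. Whether this matters depends on how long the unlocking takes.

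**Our scope.** We fix an instance and replace an $\varepsilon$ fraction of the agents by *newcomers*, drawn from a second type distribution. We determine, as $\varepsilon\to0$, how many rounds pass before the other agents benefit.

The natural guesses are $1/\varepsilon$ rounds when types are observed, so that a newcomer can arrive, and $1/\varepsilon^2$ rounds when they are private, so that the newcomers' effect on the feedback can be measured. The bounds in [1] have these orders. The first guess is always too pessimistic. The second is too pessimistic whenever the newcomers share a single type.

**Public and reported types.** We give an incentive-compatible policy whose regret is logarithmic in the inverse of the smallest type probability, for every horizon (Theorem 4.1). A matching lower bound holds in every instance where the newcomers help (Theorem 4.2). With probability $1-o(1)$, no newcomer appears in the first $O(\log(1/\varepsilon))$ rounds. Agents explore because one *might* have appeared.

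**Private types.** Our main result, Theorem 5.1, classifies all instances. We define four benchmarks $v_0\le v_1\le v_2\le v_3$, each corresponding to a kind of evidence.

| Benchmark | Rounds | Evidence that becomes usable |
|---|---|---|
| $v_0$ | $1$ | Feedback from the regular agents |
| $v_1$ | $\log(1/\varepsilon)$ | An outcome that only a newcomer could produce |
| $v_2$ | $1/\varepsilon$ | A long run of an outcome whose probability newcomers change slightly |
| $v_3$ | $1/\varepsilon^2$ | An accurate estimate of the newcomers' feedback |

The time needed to reach an average reward strictly between $v_{j-1}$ and $v_j$ has exactly the order listed for $v_j$. With one type of newcomer, $v_2=v_3$.

**Our techniques.** To start exploration, the principal only needs persuasive evidence to be *possible*. If the evidence has probability $q$, she can hide a comparable amount of exploration behind it. This produces more evidence, and the probability grows to one in $O(\log(1/q))$ rounds. For this to work, the growth must not rely on further newcomers. We show that the actions worth exploring supply the evidence for their own exploration, under any correlated prior.

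The problem then becomes one of finding which posterior beliefs are possible after $T$ rounds. For private types we describe them by four explicit cones of likelihood vectors. The last two scales come from the linear and quadratic terms in $\varepsilon$ of the log-likelihood of an outcome.

**Discussion.** Like [1], we assume commitment and a common prior. Our constants depend on the instance. For private types we bound the time to come within a constant of each benchmark, and we do not claim a regret bound. Our private-type policies use the relaxed incentives of [1]. Section 5.4 removes the relaxation when there are no ties, and all our lower bounds also hold without it.

**Related work.** Incentivized exploration originates with Kremer, Mansour and Perry [2] and Che and Hörner [3]. Each round is a problem of Bayesian persuasion [4]. We borrow hidden exploration from [5], the iterative construction of explorable sets from [6, 1], and the device of guessing a reported type from [1].

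The idea that exploration compounds is also known. It is present in [2]. In [3], the closest antecedent of our logarithmic bound, product research or naive users seed a growing amount of exploration of a single product. Sellke and Slivkins [7] obtain exponential growth for many actions, with independent priors and identical agents. Our contribution is to determine the dependence on rare types in every instance, including those where their feedback is anonymous.

Private types are also studied by Kalvit, Slivkins and Gur [8], who assume exogenous warm-up data, and by Chen, Frazier and Kempe [9], who allow payments. Koh and Li [10] ask when information design makes social learning efficient under heterogeneous preferences. Danenberg and Wolitzky [11] study confounding when agents learn from others' outcomes. We know of no earlier classification of the time scales on which rare types help.

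## 2 Model and Preliminaries

We use the model of [1]. There are finite sets of types $\boldsymbol\Theta$, actions $\mathcal A$ and states $\boldsymbol\Omega$, and a reward function $u(\theta,a,\omega)\in[0,1]$. The state is drawn once from a prior with full support.

In each round an agent arrives, who independently has type $\theta$ with probability $p_\theta>0$. The agent receives a recommendation and acts. The principal observes the *outcome*, meaning the action and its reward. She observes the type before recommending, afterwards, or never, depending on the model. With reported or private types, a recommendation is a *menu* $m:\boldsymbol\Theta\to\mathcal A$. The instance and the policy are common knowledge. An agent sees only the round number, her type and the recommendation.

**Bayesian incentive compatibility.** Vectors are indexed by states, and operations on them are coordinatewise. We write $u_{\theta,a}=u(\theta,a,\cdot)$, and $\mathbb E[x]$ for the prior mean of $x$. The *likelihood* of an event is the vector $\omega\mapsto\Pr[\text{event}\mid\omega]$, computed assuming that agents comply.

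For a nonzero vector $x\ge0$, action $a$ is *best for $\theta$ at $x$* if it maximizes $\mathbb E[x\,u_{\theta,a}]$. Let
$$g(m,x)=\max_{\theta,a}\ \mathbb E\big[x\,(u_{\theta,a}-u_{\theta,m(\theta)})\big]\big/\mathbb E[x].$$
This function is continuous and scale-invariant in $x$. Menu $m$ is a *$\delta$-best response* to $x$ if $g(m,x)\le\delta$, and a *best response* if $g(m,x)=0$.

A policy is *$\delta$-BIC* if, in every round, each menu that it may recommend is a $\delta$-best response to the likelihood of recommending it. It is *BIC* if this holds with $\delta=0$. For public types the condition is imposed separately for each type and recommended action.

The vectors to which $m$ is a $\delta$-best response are closed under addition. So it suffices to partition the principal's histories in each round into events, and to check incentives on each event. Whenever we leave a recommendation unspecified, the policy gives a best response to the event formed by all such histories. For the same reason, a BIC policy for reported types is also one for public types.

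Policies of fixed length can be run one after another, each ignoring the earlier ones. This preserves incentives, and the runs are independent given the state.

**Rare types.** Fix type distributions $\mathcal D$ and $\mathcal D'$ whose supports cover $\boldsymbol\Theta$. The supports may overlap. With probability $1-\varepsilon$ an agent is *regular* and drawn from $\mathcal D$. Otherwise she is a *newcomer* and drawn from $\mathcal D'$. Call the mixture $\mathcal D_\varepsilon$. Throughout, $\varepsilon$ is sufficiently small and constants do not depend on it. The time scales are
$$s_0=1,\qquad s_1=\ln(1/\varepsilon),\qquad s_2=1/\varepsilon,\qquad s_3=1/\varepsilon^2,\qquad s_4=\infty.$$

**Explorability and benchmarks.** For public types, an action is *explorable* for $\theta$ in state $\omega$ if some BIC policy recommends it to $\theta$ with positive probability in that state. The benchmark $\mathrm{OPT}_{\rm pub}$ is the expected reward of the best explorable action. No BIC policy exceeds it in any round. The benchmark $\mathrm{OPT}_{\rm pri}$ for private types is defined likewise, using the best explorable menu in each state.

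We refine the latter benchmark. Let $b_{m,o}(\omega)$ and $r_{m,o}(\omega)$ be the probabilities that menu $m$ yields outcome $o$ from a regular agent and from a newcomer, respectively. The likelihood of this outcome is
$$\ell_{m,o}=(1-\varepsilon)\,b_{m,o}+\varepsilon\,r_{m,o}.$$
Let $U_m=\sum_\theta\mathcal D(\theta)\,u_{\theta,m(\theta)}$ be the mean reward of a regular agent. It is a function of $(b_{m,o})_o$.

**Definition 2.1.** The *generators* of a menu $m$ are the following vectors, where $o$ ranges over outcomes.

- Level 0: $b_{m,o}$.
- Level 1: $r_{m,o}\cdot\mathbf 1[b_{m,o}=0]$.
- Level 2: $\exp(\alpha\, r_{m,o})$, for every $\alpha>0$.
- Level 3: $r_{m,o}$.

For a set $M$ of menus, $K_j(M)$ is the smallest closed convex cone that is closed under products and contains $\mathbf 1$ and all generators of level at most $j$ of the menus in $M$.

Start from $M=\emptyset$ and repeatedly add all best responses to nonzero vectors in $K_j(M)$. Call the final set $M_j$, and put
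$$v_j=\mathbb E\Big[\max_{m\in M_j}U_m\Big].$$

None of these objects depends on $\varepsilon$. The cones grow with $j$ and with $M$, so $v_0\le v_1\le v_2\le v_3$.

**Claim 2.2.** $K_0(M)$ contains every nonnegative function of $(b_{m,o})_{m\in M,\,o}$.

*Proof.* This is the usual argument for Bernstein polynomials. Fix $m$ and a level set $S$ of $(b_{m,o})_o$. Consider the probability that $n$ samples from this distribution have empirical frequencies within a small fixed distance of its value on $S$. This is a polynomial in the $b_{m,o}$ with nonnegative coefficients, and it tends to $\mathbf 1_S$ as $n\to\infty$. Now take products over $m$ and nonnegative combinations. ∎

## 3 Comparative Statics

Theorem 5.1 will show that a gap $v_{j-1}<v_j$ is crossed after $\Theta(s_j)$ rounds with private types. Here we examine which gaps can occur.

**Claim 3.1.** If all newcomers have the same type, then $v_2=v_3$.

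*Proof.* Each $r_{m,o}$ takes values in $\{0,1\}$, so $r_{m,o}=\lim_{\alpha\to\infty}e^{-\alpha}\exp(\alpha r_{m,o})$. Hence $K_2(M)=K_3(M)$ for every $M$. ∎

**Example 3.2.** We write rewards on a scale from 0 to 5. The state is a pair $(\omega_1,\omega_2)$ of independent fair bits, and $G=\{\omega_1\ne\omega_2\}$. There are two equally likely regular types. Action 0 pays 3 to one of them and 4 to the other. Action 1 pays both of them $5\cdot\mathbf 1_G$.

Newcomers get nothing from action 1. We consider three cases for their reward from action 0:

1. There is one newcomer type, with reward $1+\mathbf 1_G$.
2. There is one newcomer type, with reward $3+\mathbf 1_G$.
3. There are two equally likely newcomer types, with rewards $3+\omega_1$ and $3+\omega_2$.

**Claim 3.3.** In case $j$ of Example 3.2, $v_{j-1}=3.5$ and $v_j=4.25$.

*Proof.* Let $m_0$ assign action 0 to everyone. It is the only best response unless $G$ has posterior probability at least $3/5$. Its level-0 generators are constant. Once $\mathbf 1_G$ is in the cone, the menu assigning action 1 to both regular types is added. The benchmark is then $4.25$, the full-information value.

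In case 1, $\mathbf 1_G$ is a level-1 generator of $m_0$.

In case 2, the level-1 generators of $m_0$ vanish, and $\mathbf 1_G\in K_2(\{m_0\})$ as in Claim 3.1.

In case 3, the level-1 generators vanish again. A newcomer gets reward 4 with probability $r=(\omega_1+\omega_2)/2$. Every nonzero product of generators of level at most 2 is proportional to $e^{\alpha r}$ for some real $\alpha$. Under the resulting posterior the two bits are i.i.d., so $G$ has probability at most $1/2$. This bound survives mixtures and limits, so $M_2=\{m_0\}$. At level 3 the cone contains $4r(1-r)=\mathbf 1_G$. ∎

In case 2, the laws of $O(1/\varepsilon)$ samples of $m_0$ on $G$ and off $G$ are at total variation distance $O(\sqrt\varepsilon)$. So the newcomers help long before their effect can be detected.

All three gaps can occur together. Take independent copies of the three cases, with disjoint types and actions, and let each type get nothing from the other copies' actions. Those actions are never best. Each relevant generator then depends on one copy only, and the computations above apply to each copy separately.

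## 4 Public and Reported Types

Let $N=|\boldsymbol\Omega|$, $d=|\boldsymbol\Theta||\mathcal A|$ and $p_{\min}=\min_\theta p_\theta$. The *regret* of a policy is $T\cdot\mathrm{OPT}_{\rm pub}$ minus its expected total reward in $T$ rounds.

**Theorem 4.1.** For every instance with public or reported types, there is a BIC policy whose regret, for every $T$, is at most
$$6dN^2\ln(1/p_{\min})+C_0.$$
Here $C_0$ depends only on the reward function and the prior.

**Theorem 4.2.** Suppose that $\lim_{\varepsilon\to0}\mathrm{OPT}_{\rm pub}(\mathcal D_\varepsilon)>\mathrm{OPT}_{\rm pub}(\mathcal D)$. Then, with public or reported types and any $T\ge\ln(1/\varepsilon)$, the smallest regret of a BIC policy under $\mathcal D_\varepsilon$ is $\Theta(\log(1/\varepsilon))$.

### 4.1 A small chance of learning everything

We build a partition of the states, starting from $\{\boldsymbol\Omega\}$. A *step* consists of a type $\theta$, an action $a$, a cell $S$, and a vector $0\le x\le1$ that is constant on cells, such that:

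- $x(S)>0$, and $a$ is best for $\theta$ at $x$;
- $u_{\theta,a}$ is not constant on $S$.

While a step exists, split $S$ into the level sets of $u_{\theta,a}$. The process stops after $k<N$ steps $(\theta_i,a_i,S_i,x_i)$, at a partition $\Pi$. It does not involve the probabilities $p_\theta$. Put
$$\bar u_{\theta,a}=\mathbb E[u_{\theta,a}\mid\Pi],\qquad \overline{\mathrm{OPT}}=\sum_\theta p_\theta\,\mathbb E\big[\max_a\bar u_{\theta,a}\big].$$

**Lemma 4.3.** $\mathrm{OPT}_{\rm pub}\le\overline{\mathrm{OPT}}$.

*Proof.* Fix a BIC policy for public types. We show by induction that every history has a $\Pi$-measurable likelihood. If this holds before round $t$, then the likelihood $x$ of recommending $a$ to $\theta$ in round $t$ is $\Pi$-measurable. No step exists, so $u_{\theta,a}$ is constant on every cell where $x>0$. This extends the claim by one round. It also shows that $u_{\theta,a}=\bar u_{\theta,a}$ wherever $a$ is explorable for $\theta$. ∎

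**Lemma 4.4.** There is a $k$-round BIC policy for reported types, the *lottery*, with the following property. The principal *wins* with the same probability $q=\prod_i p_{\theta_i}x_i(S_i)$ in every state, and when she wins she knows the state's cell in $\Pi$.

*Proof.* Suppose she has survived $i-1$ rounds, an event of constant likelihood, and knows her cell $S$ after $i-1$ steps. She raises a private flag with probability $x_i(S)$. The likelihood of the flag is proportional to $x_i$. On the flag she recommends a best response to $x_i$ that assigns $a_i$ to $\theta_i$.

If $S=S_i$, she survives when the flag is raised and the reported type is $\theta_i$. In that case she has observed $u_{\theta_i,a_i}$. If $S\ne S_i$, she survives according to an independent coin of bias $p_{\theta_i}x_i(S_i)$. She wins if she survives all $k$ rounds. ∎

### 4.2 Main Recommendation Policy

The policy first runs $N$ independent lotteries. It then proceeds in stages. Each stage has a set $S$ of states, which is a union of cells of $\Pi$ and contains the true state. Initially $S=\boldsymbol\Omega$. For the current $S$, define
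$$V_\theta=\max_a\mathbb E[u_{\theta,a}\mid S],\qquad \Gamma_{\theta,a}=\mathbb E[(\bar u_{\theta,a}-V_\theta)^+\mid S],\qquad \eta_{\theta,a}=\frac{\Gamma_{\theta,a}}{2-\mathbb E[u_{\theta,a}\mid S]}.$$
Choose $(\theta^*,a^*)$ to maximize $p_\theta\eta_{\theta,a}$. Write $p=p_{\theta^*}$, $\eta=\eta_{\theta^*,a^*}\le1$ and $\lambda=p\eta$.

If $\lambda=0$, the policy recommends a best response to $\mathbf 1_S$ forever. Otherwise let $B=\{\omega\in S:\bar u_{\theta^*,a^*}(\omega)>V_{\theta^*}\}$.

**Claim 4.5.** Action $a^*$ is best for $\theta^*$ at $\mathbf 1_B+\eta\mathbf 1_S$. Moreover, $u_{\theta^*,a^*}$ equals $\bar u_{\theta^*,a^*}$ on $S$ and is not constant there.

*Proof.* The set $B$ is a union of cells, so for every action $a$,
$$\mathbb E[\mathbf 1_B(u_{\theta^*,a}-V_{\theta^*})\mid S]+\eta\,\mathbb E[u_{\theta^*,a}\mid S]\ \le\ \Gamma_{\theta^*,a}+\eta\,\mathbb E[u_{\theta^*,a}\mid S]\ \le\ 2\eta.$$
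Both inequalities are tight at $a^*$, which proves the first assertion. No step exists, so $u_{\theta^*,a^*}$ is constant on each cell in $S$. Its mean on $S$ is at most $V_{\theta^*}$ and $\Gamma_{\theta^*,a^*}>0$, so it is not constant on $S$. ∎

The principal starts the $n$-th stage *informed* if she won the $n$-th lottery, and *uninformed* otherwise. Let $i_s$ and $w_s$ be the probabilities that the stage reaches its $s$-th round with her informed and uninformed, respectively. Put $z_s=\min(\eta i_s,w_s)$. Round $s$ of the stage runs as follows.

1. If uninformed, she raises a flag with probability $z_s/w_s$. If informed, she raises it with probability $\mathbf 1_B(\omega)\,z_s/(\eta i_s)$.
2. She recommends a best response to the posterior given $S$, the starting time of the stage, and whether the flag is raised. On the flag, she chooses one that assigns $a^*$ to $\theta^*$.
3. She becomes informed if the flag is raised and the reported type is $\theta^*$.
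4. If informed, she ends the stage with probability $\lambda/4$. The next $S$ is the level set of $u_{\theta^*,a^*}$ in $S$ that contains the state.

The law of her status, and hence of the stage's length, is the same for all $\omega\in S$. We have $i_1=q$, $w_1=1-q$, and
$$w_{s+1}=w_s-pz_s,\qquad i_{s+1}=(1-\lambda/4)(i_s+pz_s).$$

By induction over stages, the event that stage $S$ starts at a given time has likelihood proportional to $\mathbf 1_S$. Given the state, it is independent of that stage's lottery. The flag therefore has likelihood proportional to $\mathbf 1_B+\eta\mathbf 1_S$. By Claim 4.5 the choice in step 2 exists, so the policy is BIC.

**Lemma 4.6.** A stage with $\lambda>0$ has expected length at most $(3\ln(1/q)+5)/\lambda$.

*Proof.* The expected length is $\sum_s(i_s+w_s)$. The stage ends in round $s$ with probability at least $\lambda i_s/4$, so $\sum_s i_s\le4/\lambda$.

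While $\eta i_s<w_s$, we have $i_{s+1}=(1-\lambda/4)(1+\lambda)i_s\ge e^{\lambda/3}i_s$. This lasts at most $3\ln(1/q)/\lambda$ rounds.

Once $\eta i_s\ge w_s$, we have $w_{s+1}=(1-p)w_s$ and $i_{s+1}\ge(1-p)i_s$. The inequality therefore persists, and the remaining $w_s$ sum to at most $1/p\le1/\lambda$. ∎

*Proof of Theorem 4.1.* Condition on being in a given round of stage $S$. The posterior is the prior restricted to $S$, and by step 2 type $\theta$ earns at least $V_\theta$ in expectation. The loss relative to $\max_a\bar u_{\theta,a}$ is thus at most
$$\sum_{\theta,a}p_\theta\Gamma_{\theta,a}\le2d\lambda.$$
By Lemma 4.6, a stage costs at most $2d(3\ln(1/q)+5)$. Nothing is lost once $\lambda=0$. Each completed stage shrinks $S$, so fewer than $N$ stages have $\lambda>0$. The lotteries take at most $N^2$ rounds. Finally,
$$\ln(1/q)\le N\ln(1/p_{\min})+\sum_i\ln(1/x_i(S_i)).$$
This proves the bound against $\overline{\mathrm{OPT}}$, and Lemma 4.3 gives the theorem. Letting $T\to\infty$ also shows that $\mathrm{OPT}_{\rm pub}=\overline{\mathrm{OPT}}$. ∎

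### 4.3 A matching lower bound

*Proof of Theorem 4.2.* The upper bound is Theorem 4.1. For the lower bound it suffices to consider public types.

Let $\Pi^0$ be the partition of Section 4.1 for the support of $\mathcal D$. Call a round *clean* if the agent is regular and the reward of her type-action pair is constant on the state's cell in $\Pi^0$. Let $\beta_t$ be the probability that some round before $t$ is not clean.

Suppose agent $t$ is regular and has type $\theta$. Write the likelihood of recommending $a$ as $x+y$, where $x$ is the part on which all earlier rounds are clean. Then $x$ is $\Pi^0$-measurable and $\mathbb E[y]\le\beta_t$. The BIC condition gives
$$\mathbb E[x\,(u_{\theta,a}-u_{\theta,a'})]\ge-\beta_t\qquad\text{for all }a'.$$
By Hoffman's bound (Appendix A), $x$ is within $O(\beta_t)$ of a nonnegative $\Pi^0$-measurable vector that satisfies these inequalities with right-hand side zero. No step exists at $\Pi^0$, so that vector vanishes on every cell where $u_{\theta,a}$ is not constant.

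Hence $\beta_{t+1}\le C\beta_t+\varepsilon$ for a constant $C\ge2$, and so $\beta_{t+1}\le\varepsilon C^t$. The expected reward in round $t$ is at most
$$\overline{\mathrm{OPT}}(\mathcal D)+\beta_{t+1}=\mathrm{OPT}_{\rm pub}(\mathcal D)+\beta_{t+1}.$$
Each of the first $\ln(1/\varepsilon)/(2\ln C)$ rounds therefore contributes a positive constant to the regret. No round contributes a negative amount. ∎

## 5 Private Types

**Theorem 5.1.** For every reward function, prior, and pair $\mathcal D,\mathcal D'$, there are constants $\delta_0,c>0$ such that the following holds for private types. Fix $\delta\in(0,\delta_0]$ and $j\in\{0,1,2,3\}$.

**(a)** For all small $\varepsilon$, every $\delta$-BIC policy has expected reward at most $v_j+2\sqrt\varepsilon$ in every round $t\le c\,s_{j+1}$.

**(b)** For every $v<v_j$ there is a constant $C$ such that, for all small $\varepsilon$ and all $T\ge Cs_j$, some $\delta$-BIC policy has expected total reward at least $vT$.

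In particular, if $j\ge1$ and $v_{j-1}<v<v_j$, the shortest horizon at which average reward $v$ is attainable is $\Theta(s_j)$.

The proof of (a) also shows that every explorable menu lies in $M_3$. Hence $v_3\ge\mathrm{OPT}_{\rm pri}(\mathcal D_\varepsilon)-\varepsilon$, and the staircase reaches the benchmark of [1].

### 5.1 Beliefs that are out of reach

If $m\notin M_j$, then $g(m,\cdot)$ is positive on the compact set $\{x\in K_j(M_j):\mathbb E[x]=1\}$. So we can choose $\delta_0\in(0,1]$ such that
$$g(m,x)\ge2\delta_0\quad\text{for all } j,\ \text{all } m\notin M_j\text{ and all nonzero }x\in K_j(M_j).\tag{1}$$

**Lemma 5.2.** For a small enough $c>0$ and $j\in\{1,2,3\}$, a $\delta_0$-BIC policy recommends only menus in $M_j$ in rounds $t\le c\,s_{j+1}$.

*Proof.* Fix $m\in M_j$ and an outcome $o$, and drop both subscripts. Define
$$y=(1-\varepsilon)b+\varepsilon r\,\mathbf 1[b=0],\qquad f=\begin{cases}\varepsilon r/((1-\varepsilon)b)&\text{where }b>0,\\ 0&\text{elsewhere.}\end{cases}$$
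Then $\ell=y(1+f)$ and $0\le f\le O(\varepsilon)$. We approximate $\ell$ at each level.

- For $j=1$, we have $y\in K_1(M_1)$ and $\ell=y\,e^{O(\varepsilon)}$.
- For $j=2$, the vector $f$ is a nonnegative multiple of $r$ on each level set of $b$. By Claim 2.2, $ye^f\in K_2(M_2)$. Also $\ell=ye^f\,e^{O(\varepsilon^2)}$.
- For $j=3$, we have $\ell\in K_3(M_3)$.

In each case, $\ell$ is within a coordinatewise factor $e^{\pm C/s_{j+1}}$ of a vector in $K_j(M_j)$, for a constant $C$.

Now use induction on $t$. The likelihood of recommending a menu $m'$ in round $t$ is a nonnegative combination of products of $t-1$ such vectors $\ell$. The coefficients are the policy's choice probabilities, which do not depend on the state. This likelihood is therefore within a factor $e^{\pm Cc}$ of some $x\in K_j(M_j)$.

If it is nonzero, the two posteriors are at $L_1$ distance at most $e^{2Cc}-1$. Thus
$$g(m',x)\le\delta_0+e^{2Cc}-1<2\delta_0$$
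for small $c$. By (1), $m'\in M_j$. ∎

At level 0, other menus may be possible, but they are unlikely.

**Lemma 5.3.** For a small enough $c>0$, in each round $t\le c\,s_1$ a $\delta_0$-BIC policy recommends a menu outside $M_0$ with probability at most $\sqrt\varepsilon$.

*Proof.* Call a round *clean* if the agent is regular and the menu is in $M_0$. Let $\beta_t$ be the probability that some round before $t$ is not clean. Write the likelihood of recommending $m$ in round $t$ as $x_m+y_m$, where $x_m$ is the part on which all earlier rounds are clean. Then $x_m\in K_0(M_0)$ and $\sum_m\mathbb E[y_m]=\beta_t$.

For $m\notin M_0$, inequality (1) and the incentive constraint give
$$2\delta_0\mathbb E[x_m]-\mathbb E[y_m]\le\delta_0\mathbb E[x_m+y_m].$$
So $\mathbb E[x_m]\le(2/\delta_0)\mathbb E[y_m]$, and $\beta_{t+1}\le(1+2/\delta_0)\beta_t+\varepsilon$. It follows that $\beta_{t+1}\le\varepsilon(1+2/\delta_0)^t\le\sqrt\varepsilon$. ∎

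*Proof of Theorem 5.1(a).* In every state, the expected reward of a menu $m$ is within $\varepsilon$ of $U_m$. Apply Lemmas 5.2 and 5.3. ∎

### 5.2 Beliefs that are within reach

Fix $j$ and $\delta>0$, and write $s=s_j$. An event is *observable* if it is determined by the principal's history and coins.

**Definition 5.4.** A vector $x\ge0$ is *attainable* if for every $\gamma>0$ there is a constant $C$ with the following property. For all small $\varepsilon$, some $\delta$-BIC policy of at most $Cs$ rounds has an observable event of likelihood $\kappa x'$, where $e^{-Cs}\le\kappa\le1$ and $\|x'-x\|_\infty\le\gamma$.

**Lemma 5.5.** The attainable vectors form a closed convex cone that contains $\mathbf 1$ and is closed under products.

*Proof.* The sure event attains $\mathbf 1$, and closedness follows from the definition. Intersecting an event with an independent coin toss lowers $\kappa$ by any desired factor, which handles scaling.

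Given two attainable vectors, run their policies one after the other. For the product, intersect the two events. For the sum, lower both values of $\kappa$ to their minimum, and toss a fair coin to decide which event to use. ∎

**Lemma 5.6.** Suppose $m$ is a best response to a nonzero attainable vector. Then there is a constant $C$ such that, for every $n$, some $\delta$-BIC policy of at most $Cs+n$ rounds has an observable event $E$ with two properties:

- $E$ has the same probability in every state, and this probability is at least $e^{-Cs}$;
- given $E$ and the state, the principal obtains $n$ independent samples of the outcome of $m$.

*Proof.* Let $x$ be the vector. Choose $\gamma\in(0,1)$ so that $m$ is a $\delta$-best response to every nonnegative vector within $2\gamma$ of $x$. Produce an event $F$ of likelihood $\kappa x'$ as in Definition 5.4. Let $E$ be the success of an independent coin of bias $\gamma\kappa$.

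The likelihood of $E\cup F$, divided by $\kappa$, is within $2\gamma$ of $x$. So the principal can recommend $m$ on this same event in each of the next $n$ rounds. ∎

Using one coin for all $n$ rounds matters here, because it makes the probability of $E$ independent of $n$.

**Lemma 5.7.** Every vector in $K_j(M_j)$ is attainable.

*Proof.* We use induction along the construction of $M_j$. By Lemma 5.5, it suffices to show that if $m$ is a best response to a nonzero attainable vector, then its generators of level at most $j$ are attainable.

By Lemma 5.6, we may use any event defined by $O(s)$ samples of $m$. Doing so multiplies its likelihood by a state-independent factor $e^{-O(s)}$. Fix an outcome $o$ and drop the subscripts.

*Level 0.* One sample equals $o$ with likelihood $\ell$, and $\ell\to b$.

For the next two levels we work on one level set $S$ of $b$ at a time, and then sum over $S$. Let $\bar b$ be the value of $b$ on $S$. We use the following observation, for $j\ge1$.

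> Suppose an event defined by $O(s)$ samples has likelihood $h$, and $h/\kappa'\to x$ on $S$, where $e^{-C's}\le\kappa'\le1$. Then $x\mathbf 1_S$ is attainable.

To see this, take $O(s)$ further samples and test whether the frequency of $o$ is closer to $\bar b$ than to any other value of $b$. By Hoeffding's inequality, we can make the likelihood of passing lie within $e^{-(C'+1)s}$ of $\mathbf 1_S$. Intersect the two events and divide the likelihood by $\kappa'$. The result tends to $x$ on $S$ and is at most $e^{-s}\to0$ elsewhere.

*Level 1.* Suppose $\bar b=0$. On $S$, one sample equals $o$ with likelihood $\varepsilon r$. The observation with $\kappa'=\varepsilon$ shows that $r\mathbf 1_S$ is attainable.

*Level 2.* If $\bar b=0$, then $e^{\alpha r}\mathbf 1_S$ is attainable by its power series, using the previous levels and Claim 2.2. If $\bar b>0$, consider the event that $n=\lceil\alpha\bar b/\varepsilon\rceil$ consecutive samples all equal $o$. Put $\kappa'=((1-\varepsilon)\bar b)^n\ge e^{-O(1/\varepsilon)}$. On $S$,
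$$\frac{\ell^{\,n}}{\kappa'}=\left(1+\frac{\varepsilon r}{(1-\varepsilon)\bar b}\right)^{n}\longrightarrow e^{\alpha r},$$
so the observation applies.

*Level 3.* States with different pairs $(b,r)$ have values of $\ell$ that differ by $\Omega(\varepsilon)$. By Hoeffding's inequality, $O(\varepsilon^{-2})$ samples identify the pair with probability at least $1-\gamma$. Toss a coin whose bias is the estimate of $r$. Its success has likelihood within $\gamma$ of $r$. ∎

### 5.3 Main Recommendation Policy

The events of Lemma 5.7 may have probability as small as $e^{-O(s)}$. We raise this probability by a constant factor in each phase. Phases must have constant length, so they cannot rely on evidence from newcomers. The next lemma shows that they need not.

**Lemma 5.8.** There is a set $M^*\subseteq M_j$ with $\max_{m\in M^*}U_m=\max_{m\in M_j}U_m$ in every state, such that for each $m\in M^*$ the set
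$$B_m=\{\omega: U_m(\omega)>U_{m'}(\omega)\text{ for all }m'\in M^*\setminus\{m\}\}$$
is nonempty and $m$ is a best response to $\mathbf 1_{B_m}$.

*Proof.* Take a minimal subset of $M_j$ with the same pointwise maximum. By minimality, each $B_m$ is nonempty. By Claim 2.2, $\mathbf 1_{B_m}\in K_j(M_j)$. So any best response $\hat m$ to this vector lies in $M_j$, and therefore $U_{\hat m}\le U_m$ on $B_m$. This gives
$$\sum_\theta\mathcal D(\theta)\;\mathbb E\big[\mathbf 1_{B_m}(u_{\theta,\hat m(\theta)}-u_{\theta,m(\theta)})\big]\le0.$$
Every term is nonnegative, so $m(\theta)$ is best at $\mathbf 1_{B_m}$ for every $\theta$ in the support of $\mathcal D$.

Redefine $m$ to agree with $\hat m$ on all other types. This leaves $U_m$ unchanged. It makes $m$ a best response to $\mathbf 1_{B_m}$, so $m$ is still in $M_j$. ∎

Let $\mathbf U(\omega)=(U_m(\omega))_{m\in M^*}$. Fix $v<v_j$. Choose $\gamma\in(0,(v_j-v)/3)$ so that each $m\in M^*$ is a $\delta$-best response to all nonnegative vectors within $2\gamma$ of $\mathbf 1_{B_m}$.

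The tuple $\mathbf U$ takes finitely many values, and newcomers shift each mean reward by at most $\varepsilon$. So a constant number $n$ of samples of each menu in $M^*$ identifies $\mathbf U(\omega)$ with probability at least $1-\gamma$.

The policy maintains an observable event $W$ that has the same probability $q$ in every state. On $W$ the principal holds an estimate $\hat{\mathbf U}$. Given $W$ and any state, the estimate is correct with probability at least $1-\gamma$.

1. **Initialization.** Apply Lemma 5.6 to each $m\in M^*$ in turn, and let $W$ be the intersection of the resulting events. This is possible by Lemmas 5.7 and 5.8. On $W$, form $\hat{\mathbf U}$ from the samples.
2. **Exploration.** While $q<1$, run the following phase.
   - Use a fresh coin to select an event $E$, disjoint from $W$, with probability $\min(\gamma q,1-q)$ in every state.
   - For each $m\in M^*$, spend $n$ rounds recommending $m$ on the event $E\cup\big(W\cap\{m\text{ is the unique maximizer of }\hat{\mathbf U}\}\big)$.
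   - On $E$, form $\hat{\mathbf U}$ from these samples. Replace $W$ by $W\cup E$.
3. **Exploitation.** Recommend a best response to the posterior given $\hat{\mathbf U}$.

*Proof of Theorem 5.1(b).* In an exploration phase, consider the event on which the phase prescribes $m$. Its likelihood, divided by $q$, is within $2\gamma$ of $\mathbf 1_{B_m}$. Hence the policy is $\delta$-BIC.

The event $E$ is chosen before its samples are drawn, and on $E$ every menu in $M^*$ is sampled $n$ times. So each phase preserves the properties of $W$ and replaces $q$ by $\min((1+\gamma)q,1)$.

Initialization takes $O(s)$ rounds and gives $q\ge e^{-O(s)}$. There are therefore $O(s)$ phases, each of constant length $n|M^*|$.

An exploitation round earns at least as much in expectation as the menu that maximizes $\hat{\mathbf U}$. That menu earns at least $v_j-\gamma-\varepsilon\ge v+\gamma$. The average reward is thus at least $v$ once $T\ge Cs$, for a large enough constant $C$. ∎

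### 5.4 Extension to exact incentives

Part (a) already covers BIC policies. Part (b) uses $\delta>0$ in two places: in Lemma 5.6, and in the choice of $\gamma$ after Lemma 5.8. Both times, a best response to one vector must remain acceptable at nearby vectors. This is automatic when the best response is unique.

So Theorem 5.1 also holds with $\delta=0$ under two conditions:

1. Each menu added in Definition 2.1 is the unique best response to some vector in the current cone.
2. Each $\mathbf 1_{B_m}$ has a unique best response.

Both conditions hold in Example 3.2. There, only three menus are ever best responses. They are unique best responses when $G$ has probability $1/2$, $0.7$ and $1$, respectively. Each set $B_m$ is $\boldsymbol\Omega$, $G$ or the complement of $G$.

More generally, call $u$ *tie-free* if every best response to a belief is the unique best response to some belief with the same support. This restricts only the differences between a type's rewards from different actions. Different types may still produce the same outcomes.

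**Theorem 5.9.** If $u$ is tie-free, then Theorem 5.1 holds with $\delta=0$ for an open dense set of priors.

*Proof.* The cones $K_j(M)$ do not depend on the prior. Let $K$ be one of these cones, or the ray through $\mathbf 1_B$ for a nonempty set $B$. Fix a menu $m$.

Let $Q$ be the set of full-support priors under which $m$ is a best response to some nonzero $x\in K$. Let $Q^\circ$ be the set under which it is the unique best response to some such vector. Then $Q^\circ$ is open, and $Q$ is relatively closed by compactness.

We claim that $Q^\circ$ is dense in $Q$. Given a prior in $Q$ and its vector $x$, move the posterior slightly toward the belief supplied by tie-freeness. This makes $m$ the unique best response. The two beliefs have the same support, so the move can be realized by a small change of the prior, with $x$ fixed.

Hence $Q\setminus Q^\circ$ is relatively closed and nowhere dense. There are finitely many pairs $(K,m)$, and conditions 1 and 2 hold outside the union of these sets. ∎

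## Appendix A: Standard Inequalities

**Hoeffding's inequality [12].** The average of $n$ independent random variables in $[0,1]$ differs from its mean by at least $\Delta$ with probability at most $2e^{-2n\Delta^2}$.

**Hoffman's bound [13].** For every real matrix $L$ there is a constant $H$ with the following property. If $\beta\ge0$ and $Lx\ge-\beta\mathbf 1$, then some $x'$ satisfies $Lx'\ge0$ and $\|x-x'\|_\infty\le H\beta$.
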